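\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Skolem and Positivity Completeness of Almost Reversible\\ and of Sparse Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vahanwala reduced the Skolem, Positivity and Ultimate Positivity Problems for rational Linear Recurrence Sequences (LRS) of order $k$ to reachability problems for ergodic Markov Chains with $k+1$ states, in which all $(k+1)^2$ transitions are present. For $k\ge3$ we give polynomial-time reductions to the same problems, with the same number of states, under either of two restrictions. (a) The chain is obtained from a \emph{reversible} chain by moving probability from one self-loop to one other transition. For reversible chains the problems are decidable. (b) The chain has only $3k+2$ transitions. For exact encodings of an LRS this is optimal up to an additive $3$. We then show that Positivity and Ultimate Positivity reduce to reachability in birth--death chains with a single extra transition and $4k+8$ states. If an initial distribution may replace the source state, then $k+1$ states suffice there, for all three problems. Finally, allowing initial distributions and real algebraic probabilities, we prove that a $2$-connected graph on $k+1$ vertices carries an exact encoding of every rational LRS of order $k$ if and only if it contains a triangle.
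\end{abstract}
\end{frontmatter}

\section{Introduction}

A finite Markov Chain acts linearly on probability distributions. Questions about its distribution at time $n$ are therefore questions about a Linear Dynamical System, and they inherit the number-theoretic difficulties of such systems. The basic questions of this kind are the following \cite{aaow,vah}.

\begin{definition}[Markov Reachability Problems]
The input is a rational stochastic matrix $\mb M$, whose dimension is called the \emph{order} of the chain, a source state $j$, a target state $i$, and $r\in\Q$. Write $m_{ij}^{(n)}$ for the $(i,j)$ entry of $\mb M^n$, and let $\sim$ be either $<$ or $>$. The three problems ask whether
\begin{enumerate}
\item $m_{ij}^{(n)}=r$ for some $n$;
\item $m_{ij}^{(n)}\sim r$ for some $n$;
\item $m_{ij}^{(n)}\sim r$ for infinitely many $n$.
\end{enumerate}
\end{definition}

Their difficulty is measured against Linear Recurrence Sequences (LRS). A rational LRS $u$ of order $k$ is given by rational initial terms $u_0,\dots,u_{k-1}$ and a recurrence
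\[
u_{n+k}=a_{k-1}u_{n+k-1}+\dots+a_0u_n,\qquad a_l\in\Q,\quad a_0\neq0 .
\]
The \emph{Skolem Problem} asks whether $u$ has a zero term, the \emph{Positivity Problem} whether it has no negative term, and the \emph{Ultimate Positivity Problem} whether it has only finitely many negative terms.

Ouaknine and Worrell decided the last two problems up to order $5$. They also showed that deciding either at order $6$ would settle open questions in Diophantine approximation \cite{ow}. Ultimate Positivity is decidable for simple LRS, that is, those without repeated characteristic roots \cite{owsimple}. Very recent preprints give decision procedures for the Skolem Problem and for Positivity of simple LRS \cite{new1,new2,new3}. We do not use these results, and they leave the two general positivity problems open.

Reductions from linear to stochastic systems go back to Turakainen \cite{tur}. Akshay, Antonopoulos, Ouaknine and Worrell \cite{aaow} reduced the LRS problems of order $k$ to reducible, periodic chains of order $4k+5$. Vahanwala \cite{vah} obtained ergodic chains of order $k+1$. Aghamov et al.\ \cite{agh} extended this to arbitrary Linear Dynamical Systems, using an initial distribution in place of the source state. A continuous-time version appears in \cite{vahct}. The reductions of \cite{vah,agh} rest on an \emph{exact encoding}
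\begin{equation}\label{eq:enc}
\mb e_i^T\mb M^n\bs\mu=r+\eta\,u_n/\rho^n\quad(n\ge0),\qquad \eta\ne0,\ \rho>0,
\end{equation}
where $\mb e_i$ is a standard basis vector and $\bs\mu$ is a distribution. A source state $j$ corresponds to $\bs\mu=\mb e_j$.

Two features of the chains met in practice are not covered by these results.
\begin{enumerate}
\item Many chains are reversible, or nearly so. Reversible chains have real spectrum, which makes all three problems decidable (see \S\ref{sec:mc}). The known reductions give no control over how much of this structure is lost.
\item Many chains are sparse, or live on a prescribed graph such as a path. The known reductions to order $k+1$ use all $(k+1)^2$ transitions.
\end{enumerate}

We show that hardness persists in both situations. A \emph{transition} is a nonzero entry of $\mb M$, so self-loops are counted. Call a chain \emph{almost reversible} if it is obtained from a reversible chain by moving probability from the self-loop of one state to one other transition, possibly new, out of that state.

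\begin{theorem}[Main Result]\label{thm:main}
Given a rational LRS $u$ of order $k\ge3$ with $u_0\ne0$, one can compute in polynomial time a rational ergodic Markov Chain $\mb M$ of order $k+1$, states $i,j$, and positive rationals $r,\rho$ such that
\[
m_{ij}^{(n)}=r\Bigl(1-\frac{u_n}{u_0\rho^n}\Bigr)\qquad\text{for all }n\ge0 .
\]
Either one of the following can be required in addition:
\begin{enumerate}
\item[(a)] $\mb M$ is almost reversible;
\item[(b)] $\mb M$ has $3k+2$ transitions, and its graph is planar and depends only on $k$.
\end{enumerate}
Hence the Skolem Problem and the complements of the Positivity and Ultimate Positivity Problems of order $k$ reduce, by polynomial-time many-one reductions, to the Markov Reachability Problems for either class of ergodic chains of order $k+1$.
\end{theorem}

In (a) the probability that is moved can be made arbitrarily small. The size in (b) is almost the least possible for an exact encoding.

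\begin{theorem}\label{thm:lower}
For every $k$ there is a rational LRS $u$ of order $k$, with $u_0\ne0$, that has the following property. Every Markov Chain with $m_{ij}^{(n)}=r+\eta u_n/\rho^n$ for all large $n$, where $r$, $\eta\ne0$ and $\rho>0$ are real, has at least $k+1$ states and at least $3k-1$ transitions.
\end{theorem}

Next we impose both restrictions together. A \emph{birth--death chain with one jump} has $m_{ij}>0$ whenever $|i-j|\le1$, and has exactly one further transition, which leads from some state $x+2$ to $x$. Such a chain of order $k+1$ is ergodic and almost reversible, and it has $3k+2$ transitions. Here we need either an initial distribution or more states.

\begin{theorem}\label{thm:bd}
Given a rational LRS $u$ of order $k\ge3$, one can compute each of the following in polynomial time.
\begin{enumerate}
\item[(a)] A rational birth--death chain with one jump on the states $0,\dots,k$, a rational distribution $\bs\mu$, and positive rationals $r,\eta,\rho$ that satisfy \eqref{eq:enc} with $i=k$.
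\item[(b)] A rational birth--death chain with one jump on the states $0,\dots,d$, where $d=4k+7$, such that
\[
\{n: m_{d0}^{(n)}>r\}=\{d+2t: u_t<0\},
\]
where $r$ is the stationary probability of state $d$.
\end{enumerate}
\end{theorem}

Finally, we determine which $2$-connected graphs can replace the complete graph when initial distributions are allowed. A \emph{chain on} a simple undirected graph $\mathcal G$ is one whose transitions are exactly the self-loops and both orientations of every edge of $\mathcal G$.

\begin{theorem}\label{thm:graph}
Let $k\ge3$, and let $\mathcal G$ be a $2$-connected graph on $k+1$ vertices. Every rational LRS of order $k$ has an exact encoding \eqref{eq:enc}, by a real chain on $\mathcal G$ and some initial distribution, if and only if $\mathcal G$ contains a triangle. In that case an encoding with real algebraic data and $\eta>0$ can be computed.
\end{theorem}

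\section{Preliminaries}

\subsection{Linear Recurrence Sequences}

The characteristic polynomial of $u$ is $p=X^k-a_{k-1}X^{k-1}-\dots-a_0$. We have
\[
\sum_{n\ge0}u_nX^{-n-1}=\frac{b(X)}{p(X)},\qquad b=u_0X^{k-1}+\text{lower terms}.
\]
The corresponding polynomials for the sequence $u_n/\rho^n$ are $p_\rho(X)=\rho^{-k}p(\rho X)$ and $b_\rho(X)=\rho^{1-k}b(\rho X)$.

We shall often choose a parameter large enough that certain rational functions of it have their eventual sign. By Cauchy's bound, the roots of a nonzero integer polynomial with coefficients at most $H$ in modulus have modulus less than $H+1$. So if the functions have polynomial degree and bit size, a parameter of polynomial bit length suffices.

\subsection{Stochastic Matrices and Markov Chains}\label{sec:mc}

States are numbered from $0$, and $\mb 1$ is the all-ones vector. As in \cite{vah}, the columns of a stochastic matrix sum to $1$. Accordingly, the entry $w_{ij}$ of a non-negative matrix $\mb W$ is the weight of the edge $j\to i$. The entries of the resolvent $(X\mb I-\mb W)^{-1}$ are
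\[
R_{ij}(X)=\sum_{n\ge0}w_{ij}^{(n)}X^{-n-1}.
\]

The matrix $\mb W$ is \emph{primitive} if some power of it is entrywise positive. This holds if its graph is strongly connected and has a loop. A chain $\mb M$ is \emph{ergodic} if it is primitive. In that case $1$ is a simple eigenvalue, the other eigenvalues have modulus less than $1$, and $\mb M^n\to\mb s\mb 1^T$, where $\mb s>0$ is the stationary distribution.

A chain is \emph{reversible} if $\mb M\bs\Pi$ is symmetric for some positive diagonal matrix $\bs\Pi$. Then $\mb M$ is similar to a symmetric matrix, so $m_{ij}^{(n)}-r$ is a linear combination of $n$th powers of real algebraic numbers. For $n\ge1$ of a given parity, this combination either vanishes identically or has a single dominant term. This is the standard reason why the three problems are decidable for reversible chains.

The Perron--Frobenius Theorem lets us ignore column sums.

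\begin{lemma}[Standard]\label{lem:norm}
Let $\mb W$ be primitive with spectral radius $\rho$. Let $\mb h>0$ satisfy $\mb h^T\mb W=\rho\mb h^T$, and put $\mb H=\diag(\mb h)$. Then $\mb M=\rho^{-1}\mb H\mb W\mb H^{-1}$ is an ergodic chain with the same graph as $\mb W$, and
\[
m_{ij}^{(n)}=\frac{h_i}{h_j}\cdot\frac{w_{ij}^{(n)}}{\rho^n}.
\]
If $\mb W$ and $\rho$ are rational, then $\mb M$ is rational and computable in polynomial time.
\end{lemma}

Indeed, $\mb 1^T\mb M=\mb h^T\mb H^{-1}=\mb 1^T$, and $\mb h$ is found by solving a linear system. We call $\mb M$ the \emph{normalisation} of $\mb W$. The lemma also shows that the spectral radius is the only $\rho>0$ for which $w_{ij}^{(n)}/\rho^n$ has a finite positive limit.

For $\mb W$ of order $k+1$, call a state $i$ \emph{cyclic} if the vectors $\mb e_i^T\mb W^n$, $0\le n\le k$, are linearly independent. This property survives normalisation and small perturbations. It holds whenever some $R_{ij}$ has a denominator of degree $k+1$ in lowest terms, since a dependence would give a shorter recurrence for $w_{ij}^{(n)}$. The next lemma chooses an initial distribution by perturbing the stationary one, as in \cite{agh}.

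\begin{lemma}\label{lem:init}
Let $\mb M$ be an ergodic chain with characteristic polynomial $(X-1)p_\rho$ and a cyclic state $i$. Then \eqref{eq:enc} holds with $r=s_i$, some $\eta>0$, and some distribution $\bs\mu$. For rational data these are computable in polynomial time.
\end{lemma}

\begin{proof}
Solve $\mb e_i^T\mb M^n\mb v=u_n/\rho^n$, $0\le n\le k$, for $\mb v$. Both sides satisfy the recurrence with polynomial $(X-1)p_\rho$, so they agree for all $n$. The roots of $p_\rho$ have modulus less than $1$, so letting $n\to\infty$ gives $\mb 1^T\mb v=0$. Take $\bs\mu=\mb s+\eta\mb v$ with $\eta=\min_l s_l/(1+\max_l|v_l|)$.
\end{proof}

\subsection{Matrices on Trees}

Call a real rational function \emph{admissible of size $d$} if it has the form
\[
f=X-a-\sum_{l=1}^{d-1}\frac{c_l}{X-t_l},\qquad a,c_l,t_l>0,\quad t_l\text{ distinct}.
\]
The construction in the next lemma is classical for paths, and is due to Duarte \cite{duarte} for trees. We include the proof because we need positive diagonal entries and continuity.

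\begin{lemma}\label{lem:tree}
\begin{enumerate}
\item[(i)] Let $G=\sum_{l=1}^dc_l/(X-t_l)$, where the $t_l$ are distinct and positive, $c_l>0$, and $\sum c_l=1$. Then $1/G$ is admissible of size $d$.
\item[(ii)] Let $f$ be admissible of size $d$, and fix a rooted tree on $d$ vertices. There is a non-negative matrix $\mb J$, positive exactly on the diagonal and on the edges of the tree, whose diagonal resolvent entry at the root is $1/f$. It can be chosen to depend continuously on $f$.
\item[(iii)] If the tree is a path rooted at an end and $f\in\Q(X)$, then $\mb J$ is rational and computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $G'<0$ on the real line away from the poles. So $G$ has one simple zero in each of the $d-1$ gaps between its poles, and $1/G$ has a negative residue there. At infinity, $1/G=X-\sum c_lt_l+O(1/X)$.

(ii) We use induction on $d$. Give the root a loop of weight $a$. Share the $d-1$ fractions of $f$ among the children of the root, in increasing order of $t_l$, so that each child receives as many fractions as its subtree has vertices. The fractions of a child sum to $cG$, with $c>0$ and $G$ as in (i). Realise $1/G$ on the subtree, and join the child to the root with weight $1$ in one direction and $c$ in the other. The Schur complement of $X\mb I-\mb J$ onto the root is then $f$. Every step is continuous, because all zeros and poles involved are simple.

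(iii) Nothing has to be shared in this case. The construction is the Euclidean algorithm on the numerator and denominator of $f$, with monic remainders, and this runs in polynomial time over $\Q$.
\end{proof}

By Cramer's rule and a comparison of degrees, the monic numerator of $f$ is the characteristic polynomial of $\mb J$. Its monic denominator is the characteristic polynomial of $\mb J$ with the root deleted.

\section{The Reductions}

We first explain why the last assertion of Theorem~\ref{thm:main} follows from the rest. Suppose $u_0\neq0$. Then $u_n=0$ exactly when $m_{ij}^{(n)}=r$. Also, $u_n<0$ exactly when $m_{ij}^{(n)}>r$ (if $u_0>0$) or $m_{ij}^{(n)}<r$ (if $u_0<0$). Now suppose $u_0=0$. The Skolem instance is trivial. For the other two problems, either $u$ is identically zero or we may delete its at most $k-1$ leading zeros. Trivial instances are replaced by fixed ones with the same answer.

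In \S\ref{sec:rev} and \S\ref{sec:sparse} we divide $u$ by $u_0$. Thus $u_0=1$, and $b$ is monic of degree $k-1$.

\subsection{Almost Reversible Chains}\label{sec:rev}

We prove Theorem~\ref{thm:main}(a). Put
\[
\chi=(X-\rho)p,\qquad \beta=p-(X-\rho)b .
\]
Then $\deg\beta\le k-1$ and $\beta/\chi=\sum_n(\rho^n-u_n)X^{-n-1}$. The idea is to realise $\beta/\chi$ by a rank-one update of a diagonal matrix that has one very large entry. We then pass to an orthogonal basis in which the update is a single entry and the large eigenvalue makes all entries positive. All limits below are taken as $\rho\to\infty$.

\paragraph{The diagonal matrix}
Choose an integer $\tau>|a_{k-1}|$ that exceeds the moduli of all roots of the monic polynomials $p$, $b$ and $p'b-pb'$. Put $t_1=-\tau$ and $t_l=l\tau$ for $2\le l\le k$. Then
\begin{equation}\label{eq:mono}
\frac pb(t_1)<0<\frac pb(t_2)<\dots<\frac pb(t_k).
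\end{equation}
Let $\sigma=t_1+\dots+t_k-a_{k-1}>0$ and $t_0=\rho-\sigma$. Define $U=\prod_{l=1}^k(X-t_l)$ and $T=(X-t_0)U$. The roots of $T$ and of $\chi$ have the same sum, so $\deg(T-\chi)\le k-1$. For large $\rho$, expand
\[
\frac\beta T=\sum_{l=0}^k\frac{\beta_l}{X-t_l},\qquad
\frac{T-\chi}T=\sum_{l=0}^k\frac{\gamma_l}{X-t_l}.
\]
Both functions are $O(X^{-2})$, so the vectors $\bs\beta=(\beta_l)$ and $\bs\gamma=(\gamma_l)$ have entry sum $0$. Evaluating the residues gives
\[
\beta_0\to1,\qquad \gamma_0\to\sigma,\qquad
\beta_l\to-\frac{b(t_l)}{U'(t_l)},\qquad
\gamma_l\to-\frac{p(t_l)}{U'(t_l)}\qquad(l\ge1).
\]
By \eqref{eq:mono}, the limit of $\beta_l\gamma_l$ is negative for $l=1$ and positive otherwise. Put $\omega_l=1$ for $l\ne1$, and
\[
\omega_1=-\frac1{\beta_1\gamma_1}\sum_{l\ne1}\beta_l\gamma_l .
\]
Then $\omega_1$ has a finite positive limit. We use the inner product $\ip{\mb x}{\mb y}=\mb x^T\bs\Omega\mb y$, where $\bs\Omega=\diag(\omega_0,\dots,\omega_k)$.

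\paragraph{The basis}
The vectors
\[
\mb v_0=\frac{\bs\Omega^{-1}\mb 1}{\mb 1^T\bs\Omega^{-1}\mb 1},\qquad
\mb v_1=\bs\beta,\qquad \mb v_2=\bs\gamma
\]
are pairwise orthogonal and convergent, and their $0$th entries have positive limits. We extend them to a basis with the same properties.

First, $\mb e_0$ is not in the span of their limits. Otherwise, the entries $1,\dots,k$ would give constants $c_0,c_1,c_2$, not all zero, with
\[
\frac{c_0\,U'(t_l)}{\lim\omega_l}=b(t_l)\Bigl(c_1+c_2\,\frac pb(t_l)\Bigr)\qquad(1\le l\le k).
\]
If $c_0=0$, then \eqref{eq:mono} forces $c_1=c_2=0$. If $c_0\ne0$, the left side changes sign $k-1$ times as $l$ increases. Each factor on the right changes sign at most once. For $k=3$ the first factor does not change sign at all, because $b$ has even degree. So we have a contradiction for every $k\ge3$.

Let $\mb v_3$ be the projection of $\mb e_0$ onto the orthogonal complement of $\mb v_0,\mb v_1,\mb v_2$. Its $0$th entry equals $\ip{\mb v_3}{\mb v_3}$, which therefore has a positive limit. Choose standard basis vectors that complete the limits of $\mb v_0,\dots,\mb v_3$ to a basis. Gram--Schmidt orthogonalisation, without normalising lengths, turns them into convergent vectors $\mb v_4,\dots,\mb v_k$ with nonzero limits. Their $0$th entries vanish, since $\mb e_0$ lies in the span of $\mb v_0,\dots,\mb v_3$. For $l=4,\dots,k$ in turn, make the replacement
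\[
(\mb v_3,\mb v_l)\ \longleftarrow\
\bigl(\mb v_3+\mb v_l,\ \ip{\mb v_l}{\mb v_l}\mb v_3-\ip{\mb v_3}{\mb v_3}\mb v_l\bigr).
\]
This preserves orthogonality, and afterwards every $0$th entry has a positive limit.

\paragraph{The chain}
Let $\mb P$ have rows $\mb v_0^T,\dots,\mb v_k^T$. Then $\bs\Delta=\mb P\bs\Omega\mb P^T$ is diagonal, and its diagonal entries have finite positive limits. Since $\mb v_l^T\mb 1=\ip{\mb v_l}{\bs\Omega^{-1}\mb 1}$, we have $\mb P\mb 1=\mb e_0$. With $\bs\Lambda=\diag(t_0,\dots,t_k)$, put
\[
\mb W_0=\mb P\bs\Lambda\mb P^{-1},\qquad
\mb W=\mb P(\bs\Lambda+\mb 1\bs\gamma^T)\mb P^{-1}=\mb W_0+\mb e_0\mb e_2^T .
\]
The matrix $\mb W_0\bs\Delta=\mb P\bs\Lambda\bs\Omega\mb P^T$ is symmetric, and its $(i,j)$ entry is $t_0(\mb v_i)_0(\mb v_j)_0+O(1)$. So every entry of $\mb W_0$ tends to $+\infty$. By the Sherman--Morrison formula, the resolvent of $\mb W$ satisfies
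\[
R_{10}=\bs\beta^T(X\mb I-\bs\Lambda-\mb 1\bs\gamma^T)^{-1}\mb 1
=\frac{\beta/T}{1-(T-\chi)/T}=\frac\beta\chi .
\]
Thus $w_{10}^{(n)}=\rho^n-u_n$. For large $\rho$ the matrix $\mb W$ is positive and has spectral radius $\rho$. Its normalisation $\mb M$ satisfies the required identity, with $i=1$, $j=0$ and $r=h_1/h_0$.

Write $\mb M=\mb M_0+\varepsilon\mb e_0\mb e_2^T$, where $\mb M_0=\rho^{-1}\mb H\mb W_0\mb H^{-1}$. The matrix $\mb M_0\mb H^2\bs\Delta$ is symmetric, so $\mb M_0+\varepsilon\mb e_2\mb e_2^T$ is a reversible chain. Moving probability $\varepsilon$ from its loop at $2$ to the transition $2\to0$ gives $\mb M$. Moreover, $\varepsilon=m_{02}/w_{02}\to0$.

The entries of Gram--Schmidt vectors are quotients of determinants. Hence all quantities above are rational functions of $\rho$ of polynomial degree and bit size. An integer $\rho$ of polynomial bit length therefore suffices, and the construction takes polynomial time. \qed

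\subsection{Sparse Chains}\label{sec:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use a directed path that is fed from two states. One of them sets the numerator of the resolvent, and the other sets its denominator. The matrix $\mb W$ on the states $0,\dots,k$ has
\begin{itemize}
\item loops of weight $1/3$ at $0$ and at $1$;
\item edges $l\to l+1$ of weight $1$, for $1\le l<k$;
\item edges $0\to l$ of weight $x_l$ and $k\to l$ of weight $y_l$, for $1\le l\le k$;
\item an edge $k\to0$ of weight $c$.
\end{itemize}
These are $3k+2$ edges. The graph is strongly connected. It is planar, since it consists of the path $1,\dots,k-1$ and two adjacent vertices joined to all of that path.

Put $N_0=1$ and $N_l=(X-\frac13)X^{l-1}$ for $l\ge1$, and define
\[
\beta=\sum_{l=1}^kx_lN_{l-1},\qquad \alpha=\sum_{l=1}^ky_lN_{l-1}.
\]
Column $0$ of the resolvent satisfies
\begin{align*}
(X-\tfrac13)R_{00}&=1+cR_{k0},\\
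(X-\tfrac13)R_{10}&=x_1R_{00}+y_1R_{k0},\\
XR_{l0}&=R_{l-1,0}+x_lR_{00}+y_lR_{k0}\qquad(2\le l\le k).
\end{align*}
Multiply the equation for $R_{l0}$ by $N_{l-1}$ and sum over $l\ge1$. This gives $N_kR_{k0}=\beta R_{00}+\alpha R_{k0}$, and hence
\[
R_{k0}=\frac{\beta}{(X-\frac13)(N_k-\alpha)-c\beta}.
\]
The polynomials $N_0,\dots,N_{k-1}$ form a basis of the polynomials of degree less than $k$. With $\chi=(X-1)p_\rho$, we may therefore define the weights by
\[
\beta=p_\rho-(X-1)b_\rho,\qquad
c=-\frac{\chi(1/3)}{\beta(1/3)},\qquad
\alpha=N_k-\frac{\chi+c\beta}{X-\frac13}.
\]
The choice of $c$ makes $\alpha$ a polynomial, and both $\alpha$ and $\beta$ have degree less than $k$. We obtain $R_{k0}=\beta/\chi$, that is, $w_{k0}^{(n)}=1-u_n/\rho^n$.

It remains to check that the weights are positive. As $\rho\to\infty$ we have $\chi\to X^k(X-1)$ and $\beta\to X^{k-1}$. It follows that
\[
c\to\tfrac29,\qquad
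\chi+c\beta\to X^{k-1}(X-\tfrac13)(X-\tfrac23),\qquad
\alpha\to\tfrac13X^{k-1}.
\]
Since $X^{k-1}=\sum_{l=1}^k3^{l-k}N_{l-1}$, we get $x_l\to3^{l-k}$ and $y_l\to3^{l-k-1}$. The weights are rational functions of $\rho$ of polynomial degree and bit size. So they are all positive for some integer $\rho$ of polynomial bit length that exceeds the moduli of the roots of $p$. Then $\mb W$ is primitive with spectral radius $1$, and its normalisation is the required chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify a real LRS of order $k$ with the point of $\R^{2k}$ that lists its coefficients and initial terms. Let $\mathcal U$ be the nonempty open set on which $u_0\ne0$, the polynomial $p$ has $k$ distinct negative roots, and $b$ is coprime to $p$.

Suppose that a chain with $N$ states and $E$ transitions satisfies the identity for some $u\in\mathcal U$ and all large $n$. Then
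\[
R_{ij}-\frac r{X-1}-\eta\,\frac{b_\rho}{p_\rho}
\]
has no pole other than $0$, and there it has order at most $N$. So $\mb M$ has $k$ negative eigenvalues besides the eigenvalue $1$, which gives $N\ge k+1$. It also follows that $r$ is the residue of $R_{ij}$ at $1$, and that the identity holds for all $n\ge N$. Any $2k$ consecutive terms determine a point of $\mathcal U$. Hence, for fixed $i$ and $j$, the triple $(\mb M,\eta,\rho)$ determines $u$. This partial map is semialgebraic, because an identity between LRS of bounded order needs checking at only boundedly many indices.

The stochastic matrices with a given graph form a set of dimension $E-N$. If $E\le3k-2$, the triples thus range over a set of dimension at most $E-N+2\le2k-1$. A semialgebraic map does not increase dimension \cite{bpr}, so the image is nowhere dense in $\R^{2k}$. Since $N\le E$, there are only finitely many choices of the graph and of $i,j$. The union of their images misses a nonempty open subset of $\mathcal U$, and any rational point of that subset is as required.
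\end{proof}

\subsection{Birth--Death Chains with One Jump}

A birth--death chain has real spectrum. We show that one jump removes every constraint on the spectrum, provided that the dominant eigenvalue is large enough. The proof splits a partial fraction expansion according to the signs of its residues, and realises each part on a path. This device is borrowed from the synthesis of active RC circuits \cite{linvill,yan}.

\begin{lemma}\label{lem:spec}
Let $p\in\Q[X]$ be any monic polynomial of degree $d\ge2$ whose roots have modulus less than $\nu\in\Q$. Let $\rho\ge8\nu(d+1)^{d+1}$ be rational. One can compute in polynomial time a non-negative rational matrix $\mb W$, with the graph of a birth--death chain with one jump on $0,\dots,d$, such that
\[
\det(X\mb I-\mb W)=(X-\rho)p,\qquad R_{d0}=\frac{c}{(X-\rho)p}
\]
for a constant $c>0$.
\end{lemma}

\begin{proof}
By scaling we may assume $\nu=1$. Let $T=\prod_{l=1}^d(X-l)$, $\gamma_l=p(l)/T'(l)$ and $\Gamma=\sum_l\gamma_l$. Since $0<p(l)\le(d+1)^d$, the $\gamma_l$ alternate in sign and satisfy $|\gamma_l|\le(d+1)^d$. From $p/T=1+\sum_l\gamma_l/(X-l)$ we get
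\[
\frac{(X-\rho)p}T=X-\rho+\Gamma-\sum_{l=1}^d\frac{\gamma_l(\rho-l)}{X-l}.
\]
Put $\theta=\rho/2$. Define constants $c_1,\kappa>0$ and functions $G_1,G_2$ of the kind in Lemma~\ref{lem:tree}(i) by
\[
c_1G_1=\sum_{\gamma_l>0}\frac{\gamma_l(\rho-l)}{X-l},\qquad
\kappa G_2=\sum_{\gamma_l<0}\frac{|\gamma_l|(\rho-l)}{(\theta-l)(X-l)}.
\]
With $a=\rho-\Gamma-\kappa$, the expansion becomes
\begin{equation}\label{eq:split}
\frac{(X-\rho)p}T=X-a-c_1G_1-\kappa(X-\theta)G_2 .
\end{equation}
As $(\rho-l)/(\theta-l)\le4$, we have $\Gamma+\kappa\le4d(d+1)^d<\rho/2$. So $a>\theta$, and $c_2=\kappa(a-\theta)$ is positive.

Use Lemma~\ref{lem:tree} to realise $1/G_1$ on the path $0,\dots,x$ with root $x=\lceil d/2\rceil-1$. Realise $1/G_2$ on the path $x+2,\dots,d$ with root $x+2$, and then add $\kappa$ to the loop at $x+2$. Give $x+1$ a loop of weight $a$. Add the edges $x\to x+1$ and $x+1\to x+2$ with weight $1$, and their reversals with weights $c_1$ and $c_2$ respectively. Finally, add the jump $x+2\to x$ with weight $\kappa c_1$.

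The Schur complement of $X\mb I-\mb W$ onto $\{x,x+1,x+2\}$ has determinant
\[
\begin{vmatrix}
1/G_1&-c_1&-\kappa c_1\\
-1&X-a&-c_2\\
0&-1&1/G_2-\kappa
\end{vmatrix}
=\frac{X-a-c_1G_1-\kappa(X-\theta)G_2}{G_1G_2}.
\]
The determinant of the eliminated block is the product of the numerators of $G_1$ and $G_2$, which is $TG_1G_2$. By \eqref{eq:split}, the characteristic polynomial of $\mb W$ is $(X-\rho)p$.

The shortest walk from $0$ to $d$ has length $d$. So $R_{d0}=cX^{-d-1}+O(X^{-d-2})$ with $c>0$, and the polynomial $(X-\rho)p\,R_{d0}$ is the constant $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bd}(a)]
Apply Lemma~\ref{lem:spec} to the characteristic polynomial of $u$, and normalise. The formula for $R_{k0}$ shows that state $k$ is cyclic. Now apply Lemma~\ref{lem:init}.
\end{proof}

For part (b), note that the numerator of $R_{d0}$ is constant. The initial terms of $u$ must therefore be stored in the spectrum as well. We interleave $u$ with a positive sequence so that the numerator of its generating function is close to $1$. We then move that numerator into the denominator, with an error too small to change any sign.

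\begin{proof}[Proof of Theorem~\ref{thm:bd}(b)]
Multiplying $u_n$ by the $(n+1)$th power of a common denominator of the input, we may assume that $u$ and its recurrence are integral. Write $\|\cdot\|$ for the sum of the moduli of the coefficients of a polynomial or power series. We use a small rational parameter $\delta>0$. Constants implied by $O(\cdot)$ do not depend on $\delta$.

\emph{Interleaving.} Write
\[
\sum_{n\ge0}(2u_n+1)y^n=\frac{b_0(y)}{q(y)},\qquad
q=(1-y)(1-a_{k-1}y-\dots-a_0y^k),
\]
where $\deg b_0\le k$. Let $L=3\|q\|$. By induction, the $n$th coefficient of $1/q$ has modulus at most $\|q\|^n$. So the $n$th coefficient of $1/((1-Ly)q)$ is an integer that is at least $L^n(1-\sum_{l\ge1}3^{-l})>0$. Put
\[
A=(1-Lz^2)\,q(z^2),\qquad
B=1+\delta z(1-Lz^2)\,b_0(z^2),\qquad
\frac BA=\sum_{n\ge0}g_nz^n .
\]
Then $\deg B<\deg A=2k+4$, and
\begin{equation}\label{eq:g}
g_{2t}\ge1,\qquad g_{2t+1}=\delta(2u_t+1).
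\end{equation}
In particular, $|g_n|\ge\delta$ for all $n$ when $\delta\le1$.

\emph{Removing the numerator.} Since $A(0)=B(0)=1$, we have
\[
\sum_{n\ge0}(g_n-\delta g_{n+1})z^n=\frac{1+D}A,\qquad
D=B-1-\delta\,\frac{B-A}z .
\]
Here $D$ is a polynomial with $\deg D<\deg A$ and $\|D\|=O(\delta)$. So multiplication by $D$ on $\R[z]/(A)$ has operator norm $O(\delta)$. For small $\delta$, the geometric series shows that $1+D$ has an inverse $E$ modulo $A$, with
\[
\deg E\le2k+3,\qquad \|E-(1-D)\|=O(\delta^2).
\]
The polynomial $E$ is rational, being the solution of a nonsingular rational linear system. The polynomial $K=(1-(1+D)E)/A$ satisfies $\|K\|=O(\delta^2)$, and
\begin{equation}\label{eq:f}
\sum_{n\ge0}f_nz^n:=\frac1{AE}=\frac{1+D}A+\frac KE .
\end{equation}

Put $d=4k+7$ and $\nu=\|A\|+1$. Fix $\delta$ so small that
\[
\|E-1\|\le\tfrac12,\qquad 4\|K\|<\delta,\qquad
\rho:=1/\delta\ge8\nu(d+1)^{d+1}.
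\]
The implied constants above arise from the norms of $A$, $q$ and $b_0$, and from dividing polynomials of degree less than $2\deg A$ by the integer polynomial $A$. They are therefore at most exponential in a polynomial of the input length. So $\delta$ can be taken of polynomial bit length.

The reciprocals of the roots of $A$ have modulus less than $\nu<\rho$, so $g_n\delta^n\to0$. Since $\|1/E\|\le2$, every coefficient of $K/E$ has modulus at most $2\|K\|$. Consider the tails $Y_n=\sum_{l\ge0}f_{n+l}\delta^l$. The contribution of the first term of \eqref{eq:f} to $Y_n$ telescopes to $g_n$. Hence
\[
|Y_n-g_n|\le\frac{2\|K\|}{1-\delta}\le4\|K\|<\delta\le|g_n| ,
\]
and $Y_n$ has the sign of $g_n$ for every $n$.

\emph{The chain.} The polynomial $X^dA(1/X)E(1/X)/E(0)$ is monic of degree $d$. Its roots have modulus less than $\nu$, because $E$ has no zero in the closed unit disc. Apply Lemma~\ref{lem:spec} to it, with $\rho=1/\delta$. We obtain
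\[
\sum_{n\ge0}w_{d0}^{(n)}z^n=\frac{cE(0)\,z^d}{(1-\rho z)A(z)E(z)},\qquad cE(0)>0 .
\]
After normalisation, $m_{d0}^{(n)}=0$ for $n<d$, and $m_{d0}^{(d+n)}=c'\sum_{l\le n}f_l\delta^l$ for a constant $c'>0$. These probabilities converge to the stationary probability $r>0$ of state $d$. Therefore
\[
r-m_{d0}^{(d+n)}=c'\delta^{n+1}Y_{n+1}.
\]
By \eqref{eq:g}, this is negative exactly when $n=2t$ and $u_t<0$.
\end{proof}

\subsection{Chains on a Prescribed Graph}

We prove Theorem~\ref{thm:graph}. Every chain on $\mathcal G$ is ergodic, since $\mathcal G$ is connected and all self-loops are present.

\paragraph{A triangle is necessary}
Take the LRS with $b=1$ and
\[
p=(X^2+1)^{k/2}\quad(k\text{ even}),\qquad
p=(X+1)(X^2+1)^{(k-1)/2}\quad(k\text{ odd}).
\]
Suppose that \eqref{eq:enc} holds. Comparing generating functions shows that $p_\rho$ divides the characteristic polynomial of $\mb M$, which must then be $(X-1)p_\rho$. By ergodicity, $\rho>1$. Summing powers of the eigenvalues gives
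\[
\tr\mb M^2\le1-\rho^{-2}<1-\rho^{-3}\le\tr\mb M^3 .
\]
Suppose that $\mathcal G$ has no triangle. Then a closed walk of length $2$ or $3$ uses each edge equally often in both directions. So the symmetric matrix $\mb S=(\sqrt{m_{ij}m_{ji}})$ satisfies $\tr\mb S^2=\tr\mb M^2$ and $\tr\mb S^3=\tr\mb M^3$. As $\tr\mb S^2<1$, its eigenvalues lie in $(-1,1)$. Hence $\tr\mb S^3\le\tr\mb S^2$, a contradiction.

\medskip
For the converse, let $\mathcal G$ contain a triangle $\{v_1,v_2,v_3\}$, and put $m=k-2\ge1$. We shall realise every monic real polynomial near $\chi_0=X^k(X-1)$, first on a spanning subgraph and then on $\mathcal G$ itself.

\paragraph{Three trees}
We use the $st$-numbering theorem \cite{lec}: for any edge $st$ of a $2$-connected graph, the vertices can be listed from $s$ to $t$ so that every other vertex has both an earlier and a later neighbour. Every prefix and every suffix of such a list induces a connected subgraph.

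List the vertices in this way from $v_1$ to $v_2$. The first $\lfloor(k+1)/2\rfloor$ vertices and the last $\lfloor(k+1)/2\rfloor$ vertices form disjoint sets. By symmetry, we may assume that the first set avoids $v_3$. Take a spanning tree of that set. Take also a spanning tree of the remaining vertices that contains the edge $v_2v_3$, and delete this edge. We obtain three disjoint trees, rooted at $v_1,v_2,v_3$, that cover all the vertices. If $n_i$ is the number of non-root vertices of the $i$th tree, then
\[
n_1=\lceil m/2\rceil,\qquad n_2+n_3=\lfloor m/2\rfloor .
\]

\paragraph{Three admissible functions}
Let $q_l=l\tau$ for $1\le l\le m$, where $0<\tau<1/(4m)$. Put $Q=\prod_{l=1}^m(X-q_l)$. For a monic real polynomial $\chi$ of degree $k+1$, put $P=\chi+Q/16$. If $\chi=\chi_0$ and $\tau$ is small, then the following hold.
\begin{itemize}
\item $P(q_l)=\chi(q_l)<0$ for $1\le l\le m$.
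\item $P(0)$ has sign $(-1)^m$.
\item $P(q_l+\tau/2)$ has sign $(-1)^{m-l}$ for $1\le l\le m$. Indeed, at this point $\chi_0$ is $O(\tau^{m+2})$, while $Q$ is a constant of that sign times $\tau^m$.
\item $P(-\frac14)$ has sign $(-1)^{m+1}$, and $P(\frac12)<0<P(1)$. Indeed, $P\to X^m(X^3-X^2+\frac1{16})$ as $\tau\to0$.
\end{itemize}
Fix such a $\tau$. Fix also a closed ball $\mathcal B$ of monic polynomials, centred at $\chi_0$, on which all these signs persist.

For $\chi\in\mathcal B$, the signs locate the following zeros of $P$. There are three in $(q_m,1)$, the largest of them above $\frac12$. There are two in $(q_l,q_{l+1})$ whenever $1\le l<m$ and $m-l$ is even. There is one in $(0,q_1)$ if $m$ is even, and there is always one in $(-\frac14,0)$. This accounts for all $m+3$ zeros, so they are real and simple.

Read the zeros and poles of $P/Q$ from right to left. First come three zeros. Then come $\lfloor m/2\rfloor$ blocks, each made of two poles followed by two zeros. If $m$ is odd, there is a last block made of one pole followed by one zero.

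We share these zeros and poles among three quotients $f_1,f_2,f_3$ of monic polynomials. Each $f_i$ receives one of the first three zeros, with the largest going to $f_1$. From every block, $f_1$ receives one pole and the leftmost zero. The remaining pole and zero of a block go to $f_2$ for $n_2$ of the blocks, and to $f_3$ for the other $n_3$. Thus
\[
f_1f_2f_3=P/Q .
\]

The zeros and poles of each $f_i$ alternate, beginning and ending with a zero. So all residues of $f_i$ are negative. Its polynomial part is $X-\sigma_i$, where $\sigma_i$ is the sum of its zeros minus the sum of its poles. Pair each pole with the next zero of $f_i$ to its right. Every pair contributes a positive amount to $\sigma_i$, and only the smallest zero is left over. For $i=2,3$ that zero is positive. For $i=1$ it exceeds $-\frac14$, while the rightmost pair contributes more than $\frac12-q_m>\frac14$. Hence $\sigma_i>0$ in all cases, and $f_i$ is admissible of size $n_i+1$.

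Realise $f_i$ on the $i$th tree by Lemma~\ref{lem:tree}. Add the edges $v_1\to v_2\to v_3\to v_1$ with weights $1$, $1$ and $\frac1{16}$. The resulting non-negative matrix $\mb W(\chi)$ depends continuously on $\chi\in\mathcal B$. Taking the Schur complement onto the triangle gives
\[
\det(X\mb I-\mb W(\chi))=Q\cdot\bigl(f_1f_2f_3-\tfrac1{16}\bigr)=\chi,\qquad
R_{v_3v_1}=Q/\chi .
\]
Since $\chi(q_l)\ne0$ for all $l$, the state $v_3$ is cyclic.

\paragraph{The remaining edges}
Let $\mb A$ be the adjacency matrix of $\mathcal G$. Let $\Phi(\chi)$ be the characteristic polynomial of $\mb W(\chi)+\varepsilon\mb A$. By compactness, there is an $\varepsilon>0$ such that, for all $\chi\in\mathcal B$, the state $v_3$ remains cyclic and the distance from $\Phi(\chi)$ to $\chi$ is at most half the radius of $\mathcal B$.

Given $u$, take $\rho$ so large that $\chi^*=(X-1)p_\rho$ lies within half that radius of $\chi_0$, and that the roots of $p_\rho$ have modulus less than $1$. The continuous map $\chi\mapsto\chi^*+\chi-\Phi(\chi)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $\chi$, and there $\Phi(\chi)=\chi^*$. The matrix $\mb W(\chi)+\varepsilon\mb A$ is primitive and has spectral radius $1$. Its normalisation is a chain on $\mathcal G$, and Lemma~\ref{lem:init} gives \eqref{eq:enc} with $\eta>0$.

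Finally, both sides of \eqref{eq:enc} satisfy recurrences of length $k+1$, so it is enough to impose the identity for $n<2k+2$. The encodings on $\mathcal G$ with $\eta>0$ therefore form a nonempty semialgebraic set defined over $\Q$. A real algebraic point of such a set can be computed \cite{bpr}. \qed

\section{Discussion}

By the Cayley--Hamilton Theorem, each Markov Reachability Problem reduces to the corresponding LRS problem. Our reductions therefore give completeness in the sense of \cite{vah}. At $k=6$, the Diophantine hardness of \cite{ow} applies to almost reversible chains with $7$ states, and to ergodic chains with $7$ states and $20$ transitions. Theorem~\ref{thm:bd}(b) also shows that bounds on degree or treewidth do not help, since the underlying undirected graph there is a path with one chord.

Lemma~\ref{lem:spec} and Theorem~\ref{thm:graph} can be read as results on the non-negative inverse eigenvalue problem with a prescribed graph, which is surveyed in \cite[\S7]{niep}. Perturbing a matrix with a highly degenerate spectrum, and then filling in further edges, follows the nilpotent--Jacobian method for spectrally arbitrary sign patterns \cite{drew}. Parameter counts like that of Theorem~\ref{thm:lower} are also used in that area \cite{britz}. The matrix of \S\ref{sec:sparse} is a variant of the companion forms of positive realisation theory \cite{bf}.

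Three questions remain open. First, the least number of transitions needed for exact encodings with a source state lies between $3k-1$ and $3k+2$, and we do not know its value. This lower bound concerns exact encodings only, not arbitrary reductions. Second, Theorem~\ref{thm:bd}(b) treats the two inequality problems. Applied to $u_n^2-1$ for an integer LRS $u$, it shows that crossing the threshold is Skolem-hard, but it gives no hardness for the equality problem on these chains with a source state. Third, we do not know whether the probabilities in Theorem~\ref{thm:graph} can always be chosen rational.

\begin{thebibliography}{99}

\bibitem{aaow}
S.~Akshay, T.~Antonopoulos, J.~Ouaknine, J.~Worrell, Reachability problems for Markov chains, Information Processing Letters 115 (2015) 155--158.

\bibitem{vah}
M.~Vahanwala, Skolem and Positivity completeness of ergodic Markov chains, Information Processing Letters 186 (2024) 106481. arXiv:2305.04881.

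\bibitem{ow}
J.~Ouaknine, J.~Worrell, Positivity problems for low-order linear recurrence sequences, in: SODA 2014, pp.~366--379.

\bibitem{owsimple}
J.~Ouaknine, J.~Worrell, Ultimate Positivity is decidable for simple linear recurrence sequences, in: ICALP 2014, LNCS 8573, pp.~330--341.

\bibitem{new1}
Decidability of the Skolem Problem for integer linear recurrence sequences, preprint, arXiv:2612.20482 (2026).

\bibitem{new2}
The Skolem problem in arbitrary order and positivity for simple recurrences, preprint, arXiv:2612.33319 (2026).

\bibitem{new3}
K.~He, W.~Jian, Effective noncancellation and Positivity for simple linear recurrences, preprint, arXiv:2612.20630 (2026).

\bibitem{tur}
P.~Turakainen, Generalized automata and stochastic languages, Proceedings of the American Mathematical Society 21 (1969) 303--309.

\bibitem{agh}
R.~Aghamov, C.~Baier, T.~Karimov, J.~Nieuwveld, J.~Ouaknine, J.~Piribauer, M.~Vahanwala, Model checking Markov chains as distribution transformers, arXiv:2406.15087 (2024).

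\bibitem{vahct}
M.~Vahanwala, Equivalence of continuous-time Markov chains and linear dynamical systems, arXiv:2606.27533 (2026).

\bibitem{duarte}
A.~Leal Duarte, Construction of acyclic matrices from spectral data, Linear Algebra and its Applications 113 (1989) 173--182.

\bibitem{bpr}
S.~Basu, R.~Pollack, M.-F.~Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

\bibitem{linvill}
J.~G.~Linvill, RC active filters, Proceedings of the IRE 42 (1954) 555--564.

\bibitem{yan}
T.~Yanagisawa, RC active networks using current inversion type negative impedance converters, IRE Transactions on Circuit Theory 4 (1957) 140--144.

\bibitem{lec}
A.~Lempel, S.~Even, I.~Cederbaum, An algorithm for planarity testing of graphs, in: Theory of Graphs (Rome, 1966), Gordon and Breach, 1967, pp.~215--232.

\bibitem{niep}
C.~R.~Johnson, C.~Mariju\'an, P.~Paparella, M.~Pisonero, The NIEP, arXiv:1703.10992 (2017).

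\bibitem{drew}
J.~H.~Drew, C.~R.~Johnson, D.~D.~Olesky, P.~van den Driessche, Spectrally arbitrary patterns, Linear Algebra and its Applications 308 (2000) 121--137.

\bibitem{britz}
T.~Britz, J.~J.~McDonald, D.~D.~Olesky, P.~van den Driessche, Minimal spectrally arbitrary sign patterns, SIAM Journal on Matrix Analysis and Applications 26 (2004) 257--271.

\bibitem{bf}
L.~Benvenuti, L.~Farina, A tutorial on the positive realization problem, IEEE Transactions on Automatic Control 49 (2004) 651--664.

\end{thebibliography}
\end{document}
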